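\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kn}{K^{\phi}}
\newcommand{\Ke}{K_{\otimes}^{\Phi}}
\newcommand{\KR}{K_{\otimes R}^{\Phi}}
\newcommand{\KS}{K_{\otimes S}^{\Phi}}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A direct proof of universality \\ for the Kronecker product pairwise kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relations between pairs of objects are commonly learned with the Kronecker product of a kernel defined on single objects. Waegeman et al.\ justified this choice by showing that the product inherits universality from its factors. The existing proofs rest on the Stone--Weierstrass theorem or on the duality between continuous functions and signed measures. A one-paragraph proof that needs neither is given here. It covers the slices of the target relation by finitely many balls centered at kernel expansions, and averages the centers with the classical weights of Leray and Schauder. Only compactness and the triangle inequality are used. The corresponding theorems for reciprocal and symmetric relations follow in a few lines.
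\end{abstract}

\section{Introduction}
In many prediction problems the label belongs to a pair of objects, such as two proteins that may interact \cite{BenHur2005}, a ligand and its possible target \cite{Jacob2008}, or two opponents in a game \cite{Pahikkala2010}. Such data can be viewed as a graph with the objects as nodes and the labeled pairs as edges. A kernel on nodes then yields a kernel on edges by multiplication, known as the Kronecker product pairwise kernel.

One may wonder whether this product structure restricts the relations that can be modeled. The main theorem of Waegeman, Pahikkala, Airola, Salakoski, Stock and De Baets \cite[Theorem~2.1]{Waegeman2012} says that it does not: if the node kernel can approximate every continuous function, then the edge kernel can approximate every continuous relation. The result was also obtained by Blanchard, Lee and Scott \cite{Blanchard2011,Blanchard2021}. It has been extended to locally compact Polish spaces \cite{Szabo2018} and used in the analysis of pairwise ridge regression \cite{Stock2018}.

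The proofs in these works hand the passage from one variable to two over to a general theorem of analysis. This article carries out that passage directly, in about the space that it takes to apply such a theorem. The hypothesis is used once for each node of an edge:
\begin{itemize}
\item Second node. With the first node fixed, the relation is close to a kernel expansion in the second node. By compactness, finitely many expansions suffice.
\item First node. These expansions are averaged with weights that depend continuously on the first node, so the weights are themselves close to kernel expansions.
\end{itemize}
The weights are borrowed from fixed point theory \cite{Leray1934}. Sections~4 and~5 specify what is classical in the argument and which steps of the earlier proofs it removes.

\section{General framework}
\subsection{Notation and basic concepts}
We follow the notation of \cite{Waegeman2012}. The nodes form a nonempty compact metric space $\V$, and $\Kn$ is a continuous real-valued kernel on $\V$ with feature mapping $\phi$. For edges $e=(v,v')$ and $\ol e=(\ol v,\ol v')$, the Kronecker product pairwise kernel is
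\[
\Ke(e,\ol e)=\Kn(v,\ol v)\,\Kn(v',\ol v')\,.
\]
It is a continuous kernel on the compact metric space $\V^2$, with feature mapping $\phi(v)\otimes\phi(v')$.

We write $C(\X)$ for the continuous real functions on a compact space $\X$ and $\|\cdot\|$ for the maximum norm. The finite kernel expansions on nodes and on edges form the spaces
\[
\F=\operatorname{span}\{\Kn(v,\cdot)\mid v\in\V\}\,,\qquad
\F_\otimes=\operatorname{span}\{\Ke(e,\cdot)\mid e\in\V^2\}\,.
\]
Universality of $\Kn$ means that $\F$ is dense in $C(\V)$, and universality of $\Ke$ on $\V^2$ means that $\F_\otimes$ is dense in $C(\V^2)$; see Definition~\ref{def:universal}.

The product of two node expansions is an edge expansion. Indeed, for $f=\sum_j\alpha_j\Kn(a_j,\cdot)$ and $g=\sum_k\beta_k\Kn(b_k,\cdot)$, multiplying out gives
\begin{equation}\label{eq:product}
f(v)\,g(v')=\sum_{j,k}\alpha_j\beta_k\,\Ke\big((a_j,b_k),(v,v')\big)\,.
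\end{equation}

\subsection{Approximating arbitrary relations}
We first consider relations about which nothing but continuity is known.

\begin{theorem}[\cite{Waegeman2012}]\label{thm:main}
Let $\Kn$ be a continuous universal kernel on a compact metric space $\V$. Then $\Ke$ is universal on $\V^2$, and hence on every nonempty closed edge set $\E\subseteq\V^2$.
\end{theorem}

The complete proof is given in the appendix. Its idea is to regard a relation $t$ as the family of its slices $t_v=t(v,\cdot)$, and to replace each slice by a weighted average of nearby expansions $g_i\in\F$. An expansion receives more weight the better it fits the slice, and no weight once its error reaches $\epsilon$.

Universality is defined only on compact spaces, so the closed sets $\E$ are all the edge sets for which the conclusion has a meaning. The substance of the theorem is the case $\E=\V^2$, which is the case argued in \cite{Waegeman2012}. Restriction to a closed subset preserves the universality of any kernel \cite[Section~4.6]{Steinwart2008}, and the standard reason is recalled after the proof.

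As a side note, the proof never uses that the two nodes share a space or a kernel. It therefore also covers the product of two different universal kernels on compact metric spaces, and by induction any finite product.

\section{Special relations}
Two variants of $\Ke$ are studied in \cite{Waegeman2012} for relations whose behavior under reversal of an edge is known. Their approximation theorems are consequences of Theorem~\ref{thm:main}.

\subsection{Reciprocal relations}
A relation $Q$ is reciprocal if $Q(v,v')+Q(v',v)=1$. Equivalently, $t=Q-1/2$ is antisymmetric, that is, $t(v',v)=-t(v,v')$. The matching kernel \cite{Pahikkala2010} is
\[
\KR(e,\ol e)=2\big(\Kn(v,\ol v)\Kn(v',\ol v')-\Kn(v,\ol v')\Kn(v',\ol v)\big)\,.
\]
\begin{theorem}[\cite{Waegeman2012}]\label{thm:rec}
If $\Kn$ is universal on $\V$, then every antisymmetric $t\in C(\V^2)$ is a uniform limit of finite expansions in $\KR$.
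\end{theorem}

\subsection{Symmetric relations}
For relations with $t(v',v)=t(v,v')$, the matching kernel \cite{BenHur2005} is
\[
\KS(e,\ol e)=2\big(\Kn(v,\ol v)\Kn(v',\ol v')+\Kn(v,\ol v')\Kn(v',\ol v)\big)\,.
\]
\begin{theorem}[\cite{Waegeman2012}]\label{thm:sym}
If $\Kn$ is universal on $\V$, then every symmetric $t\in C(\V^2)$ is a uniform limit of finite expansions in $\KS$.
\end{theorem}

The appendix derives both statements by averaging over the two orientations of an edge. This step is not new: it underlies the proof in \cite{Waegeman2012}, and versions for more general kernels appear in \cite{Pahikkala2015,Klus2021}.

\section{Relationships with approximation theory}
The weights (\ref{eq:weights}) used below are those of the Schauder projection, with which Leray and Schauder \cite{Leray1934} approximated compact maps by maps of finite-dimensional range. They form a partition of unity. It is classical that partitions of unity give such approximations for vector-valued continuous functions, see e.g.\ \cite{Shuchat1972} and \cite[Section~3.2]{Ryan2002}. The related density of finite sums of products of continuous functions in $C(\V^2)$ goes back to Dieudonn\'e \cite{Dieudonne1937}. No novelty is claimed for these devices.

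The closest alternative to our proof would insert this classical argument into the proof of \cite{Waegeman2012}. One would first approximate $t$ by $\sum_i p_i(v)\,t(v_i,v')$, and then replace both factors of every term by kernel expansions, while controlling the interaction of the two errors. The shortcut taken here is that the centers of a Schauder projection need not be slices of $t$, so they can be drawn from $\F$ at the outset. The second factors are then kernel expansions already. No intermediate density theorem is needed, only one factor is ever perturbed, and all error estimates are linear.

\section{Relationships with other proofs}
The published proofs of Theorem~\ref{thm:main} that we know of follow one of two routes.

The first is that of \cite{Waegeman2012,Blanchard2011,Blanchard2021}. One shows that the reproducing kernel Hilbert space (RKHS) of $\Ke$ contains products of functions from the node RKHS, and that these approximate products of continuous functions. One then checks that sums of the latter form an algebra that separates points and vanishes nowhere, and invokes the Stone--Weierstrass theorem. General functions of two variables enter only at this last step, whose usual proof involves a polynomial approximation of the absolute value, a lattice argument and two successive finite subcovers. The elementary proof of Brosowski and Deutsch \cite{Brosowski1981} avoids the absolute value, but is by itself considerably longer than the whole argument given here.

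The second route is that of Szab\'o and Sriperumbudur \cite{Szabo2018}, whose setting also includes noncompact spaces. They express universality as injectivity of the kernel mean embedding on finite signed measures. Returning from this property to uniform approximation takes the Hahn--Banach theorem and the Riesz representation theorem \cite{Sriperumbudur2011}, in addition to integration on product spaces.

In comparison, the proof below for $\V^2$ uses the uniform continuity of $t$, one finite subcover, the triangle inequality and the identity (\ref{eq:product}). It involves no function algebras, polynomial approximation, measures or duality, and it needs no description of the RKHS of $\Ke$.

\section{Conclusion}
The universality of the Kronecker product pairwise kernel was derived directly from the definition, under the original hypotheses. A Schauder projection centered at kernel expansions takes the place of both the Stone--Weierstrass theorem and the approximation of products in the original proof. The theorems for reciprocal and symmetric relations thereby become elementary as well.

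\appendix
\section{Appendix}
\subsection{Formal definitions}
\begin{definition}[\cite{Steinwart2001}]\label{def:universal}
Let $K$ be a continuous kernel on a compact metric space $\X$. One calls $K$ universal when every function in $C(\X)$ is a uniform limit of functions in the RKHS of $K$.
\end{definition}
As in \cite{Waegeman2012}, the RKHS may be replaced here by the finite expansions $\sum_i\alpha_iK(x_i,\cdot)$. These form a dense subspace of the RKHS, and convergence in the RKHS norm $\|\cdot\|_K$ implies uniform convergence, because $\|f\|\le\|f\|_K\max_x\sqrt{K(x,x)}$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\in C(\V^2)$ and $\epsilon>0$. As $t$ is uniformly continuous, the slice $t_v=t(v,\cdot)\in C(\V)$ depends continuously on $v$. The sets $\{v\mid\|t_v-g\|<\epsilon\}$ with $g\in\F$ are therefore open, and they cover $\V$ because $\F$ is dense. Let $g_1,\dots,g_n\in\F$ give a finite subcover, and put
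\begin{equation}\label{eq:weights}
p_i(v)=\frac{\big[\epsilon-\|t_v-g_i\|\big]_+}{\sum_{j=1}^n\big[\epsilon-\|t_v-g_j\|\big]_+}\,,
\qquad [x]_+=\max(x,0)\,.
\end{equation}
The denominator is positive everywhere, so the $p_i$ are continuous, nonnegative and sum to one. Moreover, $p_i(v)=0$ unless $\|t_v-g_i\|<\epsilon$. Hence, for all $(v,v')\in\V^2$,
\[
\Big|t(v,v')-\sum_{i=1}^n p_i(v)\,g_i(v')\Big|
\le\sum_{i=1}^n p_i(v)\,\|t_v-g_i\|\le\epsilon\,.
\]
Using the density of $\F$ again, choose $f_i\in\F$ with $\|p_i-f_i\|\,\|g_i\|\le\epsilon/n$. Then $h(v,v')=\sum_{i=1}^n f_i(v)\,g_i(v')$ satisfies $\|t-h\|\le2\epsilon$, and $h\in\F_\otimes$ by (\ref{eq:product}). Thus $\Ke$ is universal on $\V^2$.
\end{proof}

\noindent\emph{Restriction to a closed edge set $\E$.}
This standard step does not involve the product structure. By Tietze's theorem, a continuous real function on a closed subset of a metric space extends continuously to the whole space. Every $t\in C(\E)$ can therefore be approximated uniformly on $\E$ by functions $h\in\F_\otimes$. In the RKHS of $\Ke$, project such an $h$ orthogonally onto the closed span of $\{\Ke(e,\cdot)\mid e\in\E\}$. The values $h(e)=\langle h,\Ke(e,\cdot)\rangle$ for $e\in\E$ are unchanged, and the projection is a uniform limit of expansions centered in $\E$. So $\Ke$ is universal on $\E$.\qed

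\begin{proof}[Proof of Theorems~\ref{thm:rec} and~\ref{thm:sym}]
Suppose that $t(v',v)=s\,t(v,v')$ with $s\in\{-1,1\}$, and let $\epsilon>0$. Theorem~\ref{thm:main} gives $u=\sum_i\alpha_i\Ke(e_i,\cdot)$ with $\|t-u\|\le\epsilon$. Both $u(v,v')$ and $s\,u(v',v)$ lie within $\epsilon$ of $t(v,v')$, and so does their average. This average equals $\frac14\sum_i\alpha_i\KR(e_i,(v,v'))$ if $s=-1$, and $\frac14\sum_i\alpha_i\KS(e_i,(v,v'))$ if $s=1$.
\end{proof}

\end{document}
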